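\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Ntwo}{\ensuremath{\mathbf{N_2}}}
\newcommand{\der}{\vdash_{N_2}}
\newcommand{\eqN}{\equiv_{N_2}}
\newcommand{\lif}{\leftarrow}
\newcommand{\sn}{{\sim}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lit}{\mathit{Lit}_{\A}}
\newcommand{\rej}{\mathit{rej}}
\newcommand{\supp}{\mathit{sup}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\BK}[1]{\textbf{BK-#1}}

\title{Updates in Answer Set Programming:\\
A Short Proof of Weak Independence of Syntax\\ for Tau-Free Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osorio and Cuevas proved that the update operator $\oplus_1$ of Eiter
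\textit{et al.} satisfies Weak Independence of Syntax (WIS) for tau-free
updates, that is, for extended logic programs with no rule of the form
$l \lif l,\alpha$. Two such updates that are equivalent in the logic \Ntwo{}
yield the same answer sets when applied to the same extended logic program.
We derive this theorem from one elementary lemma, by showing that the two
update programs, built over a common signature, are themselves equivalent in
\Ntwo. The proof uses no rejection sets, no elimination of auxiliary atoms and
no induction on programs. The same lemma gives the corresponding result for
the alternative operator $\oplus_3$ of Osorio and Cuevas.
\end{abstract}

\section{Introduction}\label{introduction}

Although answer set programming is nonmonotonic, much of the reasoning about
programs can be carried out in a monotonic logic. Pearce \cite{Pea97}
described answer sets as certain minimal models in the logic of here-and-there
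with strong negation, denoted here by \Ntwo. Lifschitz, Pearce and Valverde
\cite{LPV01} then showed that two programs are equivalent in this logic exactly
when one can replace the other inside any larger program without changing the
answer sets.

An update is a more delicate context for such a replacement, since new rules
may override old ones. Eiter, Fink, Sabbatini and Tompits \cite{EFST02} define
the update of an extended logic program $P$ by another one, $Q$, through a
program $P \oplus_1 Q$ whose auxiliary atoms record which old rules are
rejected. Continuing \cite{OZ04}, Osorio and Cuevas \cite{OC07} studied the
following counterpart of one of the AGM postulates \cite{AGM85}, called Weak
Independence of Syntax:
\[
\text{(WIS)}\qquad Q \eqN Q' \quad\text{implies}\quad
P \oplus_1 Q \equiv P \oplus_1 Q'.
\]
Here $\equiv$ means having the same answer sets, up to auxiliary atoms. Their
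main result is that WIS holds when $Q$ and $Q'$ are \emph{tau-free}, i.e.,
contain no rule $l \lif l,\alpha$. They prove it in a stronger form: adding to
an arbitrary $Q$ tau-free rules that follow from $Q$ in \Ntwo{} does not change
the answer sets of the update \cite[Lemma~7]{OC07}.

Their proof, the only one we know of, compares the two updates one candidate
answer set at a time. It starts from the characterization of update answer sets
by rejection sets \cite[Theorem~4]{EFST02}. A chain of six lemmas then shows
that one added rule leaves the relevant rejection sets unchanged, and concludes
by induction on the number of added rules. The result is carried over to their
alternative operator $\oplus_3$ by a sequence of program transformations, which
rests on a separately proved completion lemma. Related work takes other
directions: a semantics insensitive to tautological updates \cite{ABBL05},
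operators defined on the models of programs instead of their rules
\cite{SL14}, and the condensing of update sequences into nested programs
\cite{SL13}.

Our simplification comes from one observation: \emph{under the hypotheses of
the theorem, and over a common signature, each of the two update programs
derives the other in \Ntwo}. There is therefore no need to find out what their
answer sets are, and the rules that implement rejection are never examined.
The proof takes two paragraphs, Lemma~\ref{support} and Theorem~\ref{main}. Its
only external ingredients are the standard semantics of \Ntwo{} and of answer
sets. The countermodel in Lemma~\ref{support} is not new. It is the one used in
\cite[Lemmas~3 and~4]{OC07}, and it is also the usual device for relating
stability to support (see, e.g., \cite{FLT}). What we add is to state its
outcome as a derivable implication, and to use that implication inside the
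update program.

Section~\ref{background} fixes the notation, and Section~\ref{properties}
lists the properties under study. Section~\ref{wis} proves the main theorem.
Section~\ref{altdef} treats $\oplus_3$ and its refinement, and
Section~\ref{conclusions} concludes. For completeness, Appendix~\ref{appendix}
proves the equivalence of $\oplus_1$ and $\oplus_3$, on which nothing else in
this paper depends.

\section{Background}\label{background}

We recall the syntax of programs, the semantics of \Ntwo{}, and the operator
$\oplus_1$.

\subsection{General Notation}

A \emph{literal} is an atom $a$ or its strong negation $\sn a$. The complement
of a literal $L$ is written $\sn L$, and a set of literals is \emph{consistent}
if it contains no complementary pair. We fix a finite set $\A$ containing the
atoms of all the given programs, and write $\Lit$ for the set of literals over
$\A$.

A \emph{body formula} is built from literals, $\top$ and $\bot$ by means of
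$\wedge$, $\vee$ and $\neg$. A \emph{rule} $r$ is an implication
$H(r) \lif B(r)$, where the head $H(r)$ is a literal, $\top$ or $\bot$, and
$B(r)$ is a body formula. It is a \emph{constraint} if its head is $\bot$. A
\emph{program} is a finite set of rules. In an \emph{extended logic program}
(ELP) all rules have the form
\begin{equation}\label{rule}
H \lif B_1,\dots,B_m,\neg B_{m+1},\dots,\neg B_n,
\end{equation}
where each $B_i$ is a literal, $\top$ or $\bot$. Commas denote conjunction,
and the order of the conjuncts is immaterial.

\begin{definition}[\cite{OC07}]
Rule \eqref{rule} is \emph{tau-free} unless its head is a literal that appears
among $B_1,\dots,B_m$. An ELP is tau-free if all its rules are. For a literal
$L$ and an ELP $Q$, put
\[
\supp(L,Q)=\bigvee\{B(r) \mid r\in Q,\ H(r)=L\},
\]
the empty disjunction being $\bot$.
\end{definition}

\subsection{The Logic \Ntwo{} and Answer Sets}

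The logic \Ntwo{}, also known as $\mathbf{N_5}$, is Nelson's logic extended by
the schema $\alpha\vee(\alpha\to\beta)\vee\neg\beta$. We write $\der$ for
derivability in it and $\eqN$ for mutual derivability. We need its semantics
only for body formulas and implications between them.

An \emph{interpretation} is a pair $(X,Y)$ of consistent sets of literals with
$X\subseteq Y$. A literal holds at $(X,Y)$ if it belongs to $X$. The
connectives $\top,\bot,\wedge,\vee$ are evaluated classically, and $\neg F$
holds at $(X,Y)$ if $F$ does not hold at $(Y,Y)$. The pair $(X,Y)$ is a
\emph{model} of $F\to G$ if, at each of $(X,Y)$ and $(Y,Y)$, either $F$ fails
or $G$ holds. A model of a program is a model of all its rules. Two facts are
immediate.
\begin{itemize}
\item[(M)] If $X'\subseteq X$, a body formula that holds at $(X',Y)$ also holds
at $(X,Y)$.
\item[(T)] If $(X,Y)$ is a model of a program, then so is $(Y,Y)$.
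\end{itemize}

Answer sets are those of \cite{GL91,LTT99} and, as in \cite{OC07}, are required
to be consistent. The following is standard; see also
\cite[Section~5]{PTW09}.

\begin{theorem}[\cite{Pea97,LPV01}]\label{standard}
Let $\Pi$ be a program and let $F,G$ be body formulas.
\begin{itemize}
\item[(a)] $\Pi\der F\to G$ iff every model of $\Pi$ is a model of $F\to G$.
\item[(b)] $Y$ is an answer set of $\Pi$ iff $(Y,Y)$ is a model of $\Pi$ and no
$(X,Y)$ with $X\subsetneq Y$ is.
\end{itemize}
In particular, programs equivalent in \Ntwo{} have the same answer sets.
\end{theorem}

\subsection{Update Programs}

Take new atoms $a_1,a_2$ for every $a\in\A$, and a new atom $\rej(r)$ for every
rule $r$ of the program being updated. For $L\in\Lit$, the literal $L_i$ is
obtained by replacing the atom $a$ of $L$ with $a_i$.

\begin{definition}[\cite{EFST02}, in the form used in \cite{OC07}]\label{op1}
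For ELPs $P$ and $Q$, the program $P\oplus_1 Q$ consists of:
\begin{itemize}
\item[(i)] the constraints of $P\cup Q$;
\item[(ii)] $L_1\lif B(r),\neg\rej(r)$ and $\rej(r)\lif B(r),\sn L_2$, for each
$r\in P$ whose head is a literal $L$;
\item[(iii)] $L_2\lif B(r)$, for each $r\in Q$ whose head is a literal $L$;
\item[(iv)] $L_1\lif L_2$ and $L\lif L_1$, for each $L\in\Lit$.
\end{itemize}
The \emph{update answer sets} are the sets $M\cap\Lit$, where $M$ is an answer
set of $P\oplus_1 Q$.
\end{definition}

For two programs we write $\Pi\equiv\Pi'$ if intersecting their answer sets
with $\Lit$ gives the same collection of sets.

\medskip\noindent\textbf{Note.} In \cite{EFST02,OC07}, item (iv) ranges only
over the literals that occur in $P\cup Q$. This gives the same answer sets. If
$L$ does not occur there, then no rule has head $L_2$ and only $L_1\lif L_2$
has head $L_1$, so neither extra rule ever fires when the least model of a
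reduct is computed. Our statements about $\equiv$ therefore hold under either
convention. Those about $\der$ and $\eqN$ refer to Definition~\ref{op1} as
written.

\section{Properties}\label{properties}

Osorio and Cuevas consider the following properties of an update operator
$\oplus_f$. Here $P$, $Q$, $Q'$, $R$ and $\{x\}$ are ELPs.

\medskip
\begin{tabular}{ll}
\BK{0}: & if $Q\der R$ then $P\oplus_f Q\equiv P\oplus_f(Q\cup R)$.\\
\BK{1}: & $P\oplus_f\{x\}$ is a program.\\
\BK{2}: & $P\oplus_f Q\der Q$.\\
\BK{3}: & $P\cup Q\der P\oplus_f Q$.\\
\BK{4}: & if $P\cup Q$ has an answer set then $P\cup Q\equiv P\oplus_f Q$.\\
\BK{5}: & if $Q\eqN\bot$ then $P\oplus_f Q\eqN\bot$.\\
\BK{6}: & if $Q\eqN Q'$ then $P\oplus_f Q\equiv P\oplus_f Q'$.
\end{tabular}
\medskip

\noindent Property \BK{6} is WIS. The main theorem of \cite{OC07} says that
$\oplus_1$ satisfies \BK{0} when $R$ is tau-free, and \BK{6} when $Q$ and $Q'$
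are tau-free.

\section{Analysis of the WIS Property}\label{wis}

We first show that a tau-free consequence of $Q$ can be applicable only where
$Q$ already has an applicable rule with the same head.

\begin{lemma}\label{support}
Let $Q$ be an ELP and let $L\lif B$ be a tau-free rule of the form
\eqref{rule}, with $L$ a literal. If $Q\der B\to L$, then
$Q\der B\to\supp(L,Q)$.
\end{lemma}

\begin{proof}
Suppose not. By Theorem~\ref{standard}(a) and (T), $Q$ has a model $(X,Y)$ at
which $B$ holds and $\supp(L,Q)$ fails. Put $X'=X\setminus\{L\}$. If the body
of some $r\in Q$ holds at $(X',Y)$, then by (M) it holds at $(X,Y)$. So $H(r)$
holds at $(X,Y)$, and $H(r)\neq L$ because $\supp(L,Q)$ fails there. Hence
$H(r)$ holds at $(X',Y)$. As $Y$ is unchanged, $(X',Y)$ is a model of $Q$. But
$B$ still holds at $(X',Y)$, since $L$ is not one of its positive conjuncts,
while $L$ fails. This contradicts $Q\der B\to L$.
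\end{proof}

\begin{theorem}\label{main}
Let $P$, $Q$ and $Q'$ be ELPs over $\A$ such that $Q'\setminus Q$ is tau-free.
If $Q\der Q'$, then $P\oplus_1 Q\der P\oplus_1 Q'$.
\end{theorem}

\begin{proof}
Let $U=P\oplus_1 Q$. We have $U\der Q$, since the constraints of $Q$ belong to
$U$, rules with head $\top$ are valid, and the remaining rules follow by
chaining items (iii) and (iv). A rule of $P\oplus_1 Q'$ that is not in $U$ is
either a constraint of $Q'$, which follows from $Q$, or a rule $L_2\lif B$ with
$(L\lif B)\in Q'\setminus Q$. In the second case, Lemma~\ref{support} and item
(iii) give, respectively,
\[
U\der B\to\supp(L,Q)\qquad\text{and}\qquad U\der\supp(L,Q)\to L_2 .
\]
Therefore $U\der B\to L_2$.
\end{proof}

Applying Theorem~\ref{main} in both directions yields the theorem of Osorio and
Cuevas.

\begin{corollary}\label{cor-wis}
Let $P$, $Q$ and $Q'$ be ELPs over $\A$. If $Q\eqN Q'$ and both $Q\setminus Q'$
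and $Q'\setminus Q$ are tau-free, then $P\oplus_1 Q\eqN P\oplus_1 Q'$, and
hence $P\oplus_1 Q\equiv P\oplus_1 Q'$. In particular, $\oplus_1$ satisfies
\begin{itemize}
\item[(a)] \BK{6} whenever $Q$ and $Q'$ are tau-free;
\item[(b)] \BK{0} whenever $R$ is tau-free, with no restriction on the ELP $Q$
(take $Q'=Q\cup R$).
\end{itemize}
\end{corollary}

\begin{example}
Let $Q=\{a\lif b,\ b\lif c\}$ and $Q'=Q\cup\{a\lif c\}$. For any ELP $P$, the
only new rule of $P\oplus_1 Q'$ is $a_2\lif c$. It follows from the rules
$b_2\lif c$, $b_1\lif b_2$, $b\lif b_1$ and $a_2\lif b$ of $P\oplus_1 Q$.
\end{example}

As observed in \cite{OC07}, the restriction to tau-free rules cannot be
dropped. The next example, adapted from that paper, shows where the derivation
breaks down.

\begin{example}
Let $P=\{a\lif\top,\ \sn a\lif\top\}$, $Q=\emptyset$ and $Q'=\{a\lif a\}$, so
that $Q\eqN Q'$. The valid rule $a\lif a$ is translated into $a_2\lif a$, which
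is not valid and causes the rejection of $\sn a\lif\top$. Thus $\{a\}$ is an
update answer set of $P\oplus_1 Q'$, whereas $P\oplus_1 Q$ has none.
\end{example}

\section{The Alternative Definition for Updates}\label{altdef}

Osorio and Cuevas also state their result for an operator without auxiliary
atoms \cite[Theorem~8]{OC07}. Lemma~\ref{support} applies to this operator
directly, with no detour through $\oplus_1$.

\begin{definition}[\cite{OC07}]\label{op3}
For ELPs $P$ and $Q$, the program $P\oplus_3 Q$ consists of:
\begin{itemize}
\item[(i)] the constraints of $P$;
\item[(ii)] $L\lif B(r),\neg\supp(\sn L,Q)$, for each $r\in P$ whose head is a
literal $L$;
\item[(iii)] the rules of $Q$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm3}
The operator $\oplus_3$ satisfies \BK{1}, \BK{2}, \BK{3} and \BK{5} for all
ELPs. Moreover, if $P$, $Q$ and $Q'$ are ELPs, $Q\eqN Q'$, and both
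$Q\setminus Q'$ and $Q'\setminus Q$ are tau-free, then
$P\oplus_3 Q\eqN P\oplus_3 Q'$. In particular, \BK{6} holds for tau-free $Q$
and $Q'$.
\end{theorem}

\begin{proof}
Property \BK{1} is clear. The inclusion $Q\subseteq P\oplus_3 Q$ gives \BK{2}
and \BK{5}, and \BK{3} holds because item (ii) only strengthens the bodies of
rules of $P$.

For the second claim, fix a literal $L$. Each disjunct of $\supp(L,Q')$ is
either a disjunct of $\supp(L,Q)$ or the body of a rule to which
Lemma~\ref{support} applies. Hence $Q\der\supp(L,Q')\to\supp(L,Q)$, and the
converse implication follows by symmetry. Now let $(X,Y)$ be a model of either
update. It is a model of both $Q$ and $Q'$, so $\supp(L,Q)$ and $\supp(L,Q')$
agree at $(Y,Y)$ for every $L$. Their negations then agree at both $(X,Y)$ and
$(Y,Y)$, so $(X,Y)$ is a model of the other update.
\end{proof}

The refined operator of \cite{OC07} is
\[
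P\oplus_3' Q=
\begin{cases}
P\cup Q & \text{if $P\cup Q$ has an answer set,}\\
P\oplus_3 Q^\circ & \text{otherwise,}
\end{cases}
\]
where $Q^\circ$ results from deleting the tautologies of $Q$. One may delete
all rules valid in \Ntwo, or only those that are not tau-free. Either way,
$Q^\circ$ is tau-free and $Q^\circ\eqN Q$.

\begin{corollary}[{\cite[Theorem~9]{OC07}}]
The operator $\oplus_3'$ satisfies \BK{1} to \BK{6} for all ELPs.
\end{corollary}

\begin{proof}
Property \BK{4} holds by definition. Properties \BK{1}, \BK{2}, \BK{3} and
\BK{5} are trivial in the first case, and follow from Theorem~\ref{thm3} and
$Q^\circ\eqN Q$ in the second. If $Q\eqN Q'$, then $P\cup Q$ and $P\cup Q'$
have the same answer sets, so both updates fall under the same case. In the
first case this is already \BK{6}. In the second, apply Theorem~\ref{thm3} to
$Q^\circ$ and $(Q')^\circ$.
\end{proof}

\section{Conclusions}\label{conclusions}

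For tau-free updates of extended logic programs, Weak Independence of Syntax
follows from an equivalence in the monotonic logic \Ntwo. The proof for
$\oplus_1$ rests on two features of the update program: it derives $Q$, and it
derives $L_2$ from $\supp(L,Q)$. The rejection rules matter only in that they
do not depend on $Q$. Consequently, Theorem~\ref{main} and
Corollary~\ref{cor-wis} remain true, with the same proofs, if item (ii) of
Definition~\ref{op1} is replaced by any program determined by $P$ alone.

\appendix

\section{Equivalence of the Two Operators}\label{appendix}

We give a direct proof of \cite[Theorem~7]{OC07}. The first three paragraphs of
the proof amount to the two-program case of \cite[Theorem~4]{EFST02}.

Write $S\models F$ if $F$ holds at $(S,S)$. In the programs below, every body
is a conjunction of literals, constants and negated body formulas. The
\emph{reduct} $\Pi^S$ replaces each conjunct $\neg F$ by $\bot$ if $S\models F$
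and by $\top$ otherwise. If all heads of $\Pi$ are literals, let $\Cn(\Pi^S)$
be the least set of literals closed under $\Pi^S$. A consistent set $S$ is then
an answer set of $\Pi$ iff $S=\Cn(\Pi^S)$ \cite{GL91,LTT99}.

\begin{theorem}
For all ELPs $P$ and $Q$, $P\oplus_1 Q\equiv P\oplus_3 Q$.
\end{theorem}

\begin{proof}
Both programs have the same constraints, which mention only atoms of $\A$ and
merely discard the answer sets violating them. Rules with head $\top$ have no
effect. We may thus assume that all heads are literals. Fix a consistent set
$S\subseteq\Lit$, and put
\[
D=\{r\in P\mid S\models\supp(\sn H(r),Q)\},\qquad
E=\{r\in D\mid S\models B(r)\}.
\]

For $R\subseteq P$, let $N_R$ be the least set closed under the reduct of
$P\oplus_1 Q$ with respect to $S\cup\{\rej(r)\mid r\in R\}$. In this reduct, a
literal $L\in\Lit$ is derived (through $L_1$, and possibly $L_2$) exactly when
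the reduced body of a rule of $(P\setminus R)\cup Q$ with head $L$ is derived.
Hence
\begin{equation}\label{proj}
N_R\cap\Lit=\Cn\bigl(((P\setminus R)\cup Q)^S\bigr).
\end{equation}

No subscripted literal occurs under $\neg$ in $P\oplus_1 Q$. Also, by item
(iv), $N_R$ is consistent if $N_R\cap\Lit$ is. So $S$ is an update answer set
iff, for some $R\subseteq P$,
\[
N_R\cap\Lit=S\qquad\text{and}\qquad\{r\in P\mid\rej(r)\in N_R\}=R .
\]
Given the first equation, $L_2\in N_R$ iff $S\models\supp(L,Q)$, and therefore
$\rej(r)\in N_R$ iff $r\in E$. The second equation then just says that $R=E$.
By \eqref{proj}, $S$ is an update answer set iff
$S=\Cn(((P\setminus E)\cup Q)^S)$.

On the other hand, by Definition~\ref{op3}, $S$ is an answer set of
$P\oplus_3 Q$ iff $S=\Cn(((P\setminus D)\cup Q)^S)$. The rules of
$D\setminus E$ have bodies that are false in $S$, so their reducts fire in no
subset of $S$. The same subsets of $S$ are thus closed under the two reducts,
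and $S$ is the least closed set of one iff it is the least closed set of the
other.
\end{proof}

\end{document}
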